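# A Dichotomy for Next-Free LTL Synthesis from Partial Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies when synthesis from partial programs needs the full power of Existential Horn Clauses (EHCs). We use the setting of Carelli and Grumberg over linear integer arithmetic. Programs may block and may have unbounded nondeterminism, and holes may be filled by arbitrary relations.

We prove a dichotomy for specifications $A\psi$, where $\psi$ is a fixed LTL formula without the Next operator. Either realizability is $\Sigma^1_2$-complete, and so as hard as EHC satisfiability, already for a single condition hole. Or it reduces to a computable parity game and lies in $\Delta^1_2$. It is decidable from $\psi$ which case holds.

In the first case, unrealizability has no sound and relatively complete translation to EHCs, and some realizable problems have no solution definable in fixpoint arithmetic. In the second case such a translation exists. Two case studies illustrate the dividing line.

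## 1 Introduction

This work shows how far the EHC approach to the synthesis of infinite-state programs can be improved.

Carelli and Grumberg [3] translate a program with holes and a $CTL^*$ specification into a set of EHCs, which is satisfiable iff the holes can be filled correctly. Their completeness theorem is semantic: the fillings need not be expressible by formulas.

Three improvements suggest themselves. One could replace EHCs by a weaker target, such as a game or a formula of fixpoint arithmetic. One could give a dual translation, whose solutions prove *unrealizability*. And one could look for an assertion language in which a filling can always be written.

We show that over linear integer arithmetic all three fail for the CTL formula $AFa\wedge AFb$ and one condition hole. Here the target problem, and truth in the assertion language, may be any sets in the class $\Delta^1_2$ of the analytical hierarchy. This class contains first-order arithmetic with nested least and greatest fixpoints.

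Our main result identifies all formulas $A\psi$, with $\psi$ in LTL without Next, that behave in this way. We define a finite pattern called an *obstruction*. If $\psi$ has an obstruction, realizability is $\Sigma^1_2$-complete. If it has none, realizability reduces to a computable parity game. The existence of an obstruction is decidable.

The difficulty is that a hole sees only the current state, so a filling is a memoryless strategy. One might expect the hard formulas to be exactly those for which memory helps. This is false, even if safety properties are set aside (Section 6). For the upper bound we therefore cut each computation into *phases* and require memoryless behavior only within a phase. We then show that, without an obstruction, the fillings used in different phases can be merged into one.

#### Related work

EHCs were introduced in [2] and applied to games in [1]. The closest result to ours is by Tsukada [13]. He shows that satisfiability of Horn clauses with existential quantifiers and well-foundedness is $\Sigma^1_2$-complete, whereas branching-time verification and fixpoint arithmetic lie in $\Delta^1_2$. Thus EHCs are stronger than verification requires. Fixpoint arithmetic is closed under negation, which the primal-dual method of [14] exploits. We determine for which next-free LTL specifications the extra strength of EHCs is required by synthesis.

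Kim [9] proves that synthesis of finite programs from a grammar, against input-output specifications, is $\Sigma^0_3$-complete. For finite-state programs, memoryless repair is NP-complete [8]. Encoding a truth assignment in a memoryless strategy is a familiar idea from that setting. Encoding recursive trees in programs is also classical [7].

Casares and Ohlmann [4] characterize the $\omega$-regular objectives for which memoryless strategies always suffice, using parity automata completed with $\varepsilon$-transitions. State-labelled games are treated in [11]. In [5], $\varepsilon$-transitions are extracted by a homogeneity argument from the product of an automaton with ranks. Section 5 borrows both ideas, together with the method of following a least rank [6, 12]. These works ask how much memory an objective needs. We ask how hard it is to decide whether a memoryless solution exists when memory does help. The new ingredients are obstructions, phases, and a completion that also exists for some objectives that need memory.

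## 2 Preliminaries

### 2.1 Synthesis from partial programs

We follow [3], with quantifier-free linear integer arithmetic as the theory. A program has finitely many variables, including $pc$, and formulas $init$ and $next$. The transition relation need not be total or finitely branching, and only infinite paths count.

A *condition hole* chooses between two locations and is filled by a set of valuations. An *assignment hole* is filled by a total relation on valuations. A *solution* is a filling of all holes under which the program satisfies the specification. A problem with a solution is *realizable*. By [3, Theorems 4 and 5], realizability for $CTL^*$ reduces computably to EHC satisfiability.

Fix an LTL formula $\psi$ without $X$. Let $\Sigma$ be the set of valuations of its propositions, and let $L\subseteq\Sigma^\omega$ be its language. Membership in $L$ is unchanged by *stuttering*, that is, by replacing each letter with a positive finite number of copies.

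**The problem $\mathrm{Synth}(\psi)$.** The input is a partial program and an assertion for each proposition of $\psi$. The question is whether $A\psi$ is realizable.

Each state $v$ has a letter $\ell(v)\in\Sigma$. Since the specification is universal, assignment holes may be filled by functions. Number the ways of resolving the holes at a state by natural numbers. This gives a decidable relation $v\to_c v'$, for $c\in\mathbb N$, and a filling becomes a function $\sigma$ from states to $\mathbb N$. It is a solution iff $\ell(v_0)\ell(v_1)\cdots\in L$ whenever $v_0$ is initial and $v_i\to_{\sigma(v_i)}v_{i+1}$ for all $i$.

### 2.2 The analytical hierarchy and ranks

A set is $\Sigma^1_2$ if it has a definition $\exists f\,\forall g\,\varphi$, with $f,g\in\mathbb N^{\mathbb N}$ and $\varphi$ arithmetical. It is $\Delta^1_2$ if its complement is also $\Sigma^1_2$. Hardness refers to computable many-one reductions.

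Clearly $\mathrm{Synth}(\psi)$ is $\Sigma^1_2$. So is EHC satisfiability: guess the interpretation and the relations that cover each $dwf$-predicate, then check the implications and well-foundedness.

We use the following standard facts [10].

- $\Sigma^1_2$ is closed under number quantifiers, and no $\Sigma^1_2$-hard set is $\Delta^1_2$.
- Every nonempty $\Sigma^1_2$ class of functions has a $\Delta^1_2$ member (the basis theorem).
- There are uniformly decidable trees $T_e\subseteq(\{0,1\}\times\mathbb N)^*$ such that the classes
$$C_e=\{\alpha\in\{0,1\}^{\mathbb N} : T_e\text{ has no infinite branch of the form }(\alpha,f)\}$$
are exactly the $\Pi^1_1$ subsets of $\{0,1\}^{\mathbb N}$, and $\{e: C_e\ne\emptyset\}$ is $\Sigma^1_2$-complete.

A sequence of priorities is *accepting* if the least priority that occurs infinitely often is even. Parity games with finitely many priorities, on arbitrary graphs, are determined with memoryless strategies [6, 16].

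Given $d$, a *rank* is a tuple $r=(r_0,\dots,r_d)$ of ordinals. Tuples are ordered lexicographically, and $r|j$ denotes the first $j$ coordinates. For priorities up to $2d+2$, put
$$r\rhd_{2j}r'\iff r|j\ge r'|j,\qquad r\rhd_{2j+1}r'\iff r|(j+1)>r'|(j+1).$$
These relations are preserved by raising $r$ or lowering $r'$.

**Ranking lemma** ([6, 15]). *Consider a graph with edge priorities in $\{0,\dots,2d+2\}$. All its infinite paths are accepting iff its vertices can be given ranks so that $r\rhd_m r'$ holds along every edge of priority $m$. For a finite graph, positive integers suffice as coordinates.*

### 2.3 Obstructions

A *word graph* has a root $\iota$ with $\ell(\iota)=\varepsilon$, and every other vertex $t$ has a letter $\ell(t)\in\Sigma$. An edge is a triple $(t,y,t')$ such that $y\in\Sigma^*$, $t'\neq\iota$, and $\ell(t)y$ ends with $\ell(t')$. Thus the label of any path from the root to $t$ ends with $\ell(t)$.

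A *run* is a path from the root with an infinite label. A *lasso* is an ultimately periodic run. The graph is *good* if the label of every lasso is in $L$. We write $\Gamma+(t,y,t')$ for $\Gamma$ with one new edge.

**Definition 1.** An *obstruction* for $\psi$ consists of a finite word graph $\Gamma$, non-root vertices $s,p,p'$ with $\ell(p)=\ell(p')$, a path from $s$ to $p$ with label $x$, and a nonempty word $z$ ending with $\ell(s)$, such that:

- **(O1)** every lasso of $\Gamma+(s,z,s)$ whose cycle contains an edge of $\Gamma$ has its label in $L$;
- **(O2)** $uz^\omega\notin L$ for the label $u$ of some path of $\Gamma$ from the root to $s$;
- **(O3)** $\Gamma+(s,x,p')$ is not good;
- **(O4)** $\Gamma+(p',\varepsilon,p)$ is not good.

**Explanation of Definition 1:** By (O1) and (O2), a computation may wait at $s$ for any finite time, but not forever. By (O3), after waiting it cannot use $p'$ in place of $p$. By (O4), $p$ cannot be used in place of $p'$ either.

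By (O1), $\Gamma$ is good. So by (O4), $p\ne p'$ and $\Gamma$ has no path from $p'$ to $p$ with empty label. Also, (O1) extends to all runs that use edges of $\Gamma$ infinitely often. Indeed, the runs of this kind with label outside $L$ form an $\omega$-regular set, which contains a lasso if it is nonempty.

**Theorem 1 (dichotomy).** *Let $\psi$ be an LTL formula without $X$.*

1. *If $\psi$ has an obstruction, then $\mathrm{Synth}(\psi)$ is $\Sigma^1_2$-complete. Hardness holds for fixed assertions and a fixed program with one condition hole, where only the initial value of one variable varies.*
2. *Otherwise, $\mathrm{Synth}(\psi)$ reduces to deciding the winner of a computable parity game, and it is in $\Delta^1_2$.*
3. *It is decidable whether $\psi$ has an obstruction.*

## 3 Reduction of $\Sigma^1_2$ problems to synthesis

Fix an obstruction. We may assume that $\Gamma$ has no cycle of $\varepsilon$-edges. To arrange this, contract each strongly connected component of the $\varepsilon$-edges and delete the $\varepsilon$-edges inside it. Paths project and lift with the same labels, so (O1)–(O4) are preserved.

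Fix a computable function $\kappa$ with $\kappa(n)\le n$ that takes every value infinitely often. The *claim* of a node $\tau=(b_0,m_0)\cdots(b_n,m_n)$ of $T_e$ is the pair $(\kappa(n),b_{\kappa(n)})$. A claim $(k,b)$ is *true of* $\alpha$ if $\alpha(k)=b$.

We build a word graph $B_e$. Some of its vertices are *choice vertices*, with exactly two outgoing edges. A *selection* keeps one of the two edges at each choice vertex.

1. Take two copies $\Gamma_1,\Gamma_2$ of $\Gamma$ with a common root. The copies of a vertex $t$ are $t_1$ and $t_2$.
2. For $k\in\mathbb N$ and $b\in\{0,1\}$, add a choice vertex $g_{k,b}$ with $\varepsilon$-edges to $p_1$ and $p'_2$. It is *open* if it selects $p_1$, and *closed* otherwise.
3. For each $k$, add a choice vertex $c_k$ with $\varepsilon$-edges to $g_{k,0}$ and $g_{k,1}$. Add the edge $(p'_1,\varepsilon,c_k)$.
4. For each nonempty node $\tau\in T_e$ with claim $(k,b)$, add a choice vertex $h_\tau$ and an ordinary vertex $h'_\tau$. The vertex $h_\tau$ either *leaves* along $(h_\tau,x,g_{k,b})$ or *stays* along $(h_\tau,\varepsilon,h'_\tau)$. Add $(s_2,\varepsilon,h_\tau)$, and add $(h'_\tau,z,h_{\tau'})$ for each child $\tau'$ of $\tau$.

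The vertices of items 2 and 3 have letter $\ell(p)$. Those of item 4 have letter $\ell(s)$.

**Explanation of the construction:** The closed vertices describe a sequence $\alpha$. Item 3 forces $\alpha$ to be defined everywhere. In item 4, every branch of the tree must be left, and it can be left only at a node whose claim is false.

**The program.** The graphs $B_e$ are uniformly decidable, so one partial program can walk through all of them. Its variables are $e$, which is never changed, the code $cur$ of the current vertex, the current letter $let$, and scratch counters. The assertions test only $let$.

At a choice vertex, the program goes to its condition hole with all scratch counters zero, and the two branches take the two edges. At any other vertex, it guesses an integer and checks, by a terminating counter program, that this integer codes an edge out of $cur$. It blocks if the check fails. To take an edge, it writes the letters of the label into $let$ one by one, updates $cur$, and clears the scratch counters. There is one initial state for each of the finitely many root edges, with the first letter already written. Let $P_e$ be this program with initial value $e$.

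At the hole we have $let=\ell(cur)$, so the state is determined by the choice vertex. Hence every filling gives a selection, and every selection arises in this way. The infinite paths of the filled program correspond to the infinite paths from the root in the selected graph. When such a path has an infinite label, the program produces a stuttering of that label.

### 3.1 Soundness

**Theorem 2 (soundness).** *Every solution for $P_e$ computes a member of $C_e$.*

*Proof.* Consider the corresponding selection. All its runs have labels in $L$.

Suppose that $g_{k,0}$ and $g_{k,1}$ are both open. Then there is an $\varepsilon$-path from $p'_1$ through $c_k$ to $p_1$. So the bad lasso of (O4) can be followed in $\Gamma_1$, a contradiction. We can therefore define $\alpha(k)$ as the least $b$ such that $g_{k,b}$ is closed. This $\alpha$ is computable from the solution.

Suppose that $(\alpha,f)$ is a branch of $T_e$. Each nonempty node $\tau$ on it has a claim $(k,\alpha(k))$, whose vertex is closed. If $h_\tau$ leaves, there is a path with label $x$ from $s_2$ to $p'_2$. Then the bad lasso of (O3) can be followed in $\Gamma_2$, a contradiction. So all these vertices stay. But then a run with label $uz^\omega$ goes to $s_2$ and follows the branch, contradicting (O2). Hence $\alpha\in C_e$. ∎

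### 3.2 Completeness

**Theorem 3 (completeness).** *If $C_e\neq\emptyset$, then $P_e$ has a solution.*

*Proof.* Let $\alpha\in C_e$. Close $g_{k,b}$ iff $\alpha(k)=b$. Let $c_k$ select $g_{k,\alpha(k)}$. Let $h_\tau$ leave iff its claim is false of $\alpha$.

Map the selected graph to $\Gamma+(s,z,s)$. Copies of vertices go to their originals. The vertices $h_\tau,h'_\tau$ go to $s$, the open vertices go to $p$, and the closed vertices and the $c_k$ go to $p'$. A leaving edge always enters an open vertex, and $c_k$ selects a closed one. So every edge maps to a possibly empty path with the same label.

Consider an infinite path from the root. It cannot remain forever among the vertices of item 4. Otherwise it follows a branch $(\beta,f)$ on which almost all claims are true of $\alpha$. By the choice of $\kappa$ this gives $\beta=\alpha$, contradicting $\alpha\in C_e$.

So the path either remains eventually in one copy of $\Gamma$, or travels infinitely often from $p'_2$ to $p_1$. In both cases its image has an infinite label and uses edges of $\Gamma$ infinitely often. In the first case this is because $\Gamma$ has no $\varepsilon$-cycle. In the second it is because $p\neq p'$ and no path from $p'$ to $p$ has an empty label. By (O1), the label is in $L$. ∎

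Theorems 2 and 3 prove part 1 of Theorem 1.

## 4 Case study 1: Two eventualities

Let $\psi$ be any next-free formula that follows from $GFa\wedge GFb$ and implies $Fa\wedge Fb$. Write $\mathsf o,\mathsf a,\mathsf b$ for the letters $\emptyset,\{a\},\{b\}$. Let $\Gamma$ be
$$\iota\xrightarrow{\ \mathsf o\ }p'\xrightarrow{\ \mathsf o\ }s\xrightarrow{\ \mathsf{ao}\ }p\xrightarrow{\ \mathsf{bo}\ }p',\qquad\text{with } x=\mathsf{ao},\quad z=\mathsf o .$$

A cycle that contains an edge of $\Gamma$ goes around the whole triangle, which gives (O1). Conditions (O2), (O3) and (O4) are witnessed by $\mathsf o^\omega$, $\mathsf o(\mathsf{oao})^\omega$ and $\mathsf o(\mathsf{bo})^\omega$, respectively.

In particular, synthesis of one condition for $AFa\wedge AFb$ is $\Sigma^1_2$-complete. Hence EHC satisfiability, and with it all of $CTL^*$ synthesis, reduces to this special case. The target of the translation in [3] is therefore optimal up to computable reductions.

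## 5 Reduction of unobstructed synthesis to parity games

### 5.1 Phases and completions

Let $\mathcal D$ be a complete deterministic parity automaton for $L$, with priorities in $\{0,\dots,2d-1\}$ on its transitions. We cut its runs into *phases*. The first phase starts after the first letter. A phase ends as soon as one of its nonempty suffixes is a loop of $\mathcal D$ with odd least priority, and the next phase starts there. A transition that ends a phase is a *reset*.

A finite deterministic automaton $\mathcal A$ can track the phases. It stores the state of $\mathcal D$, the last letter, and whether the current phase is the first. It also stores the set of pairs (starting state, least priority) of the nonempty suffixes of the current phase.

Let $Q$ be the set of states of $\mathcal A$ reached by nonempty words, and let $\ell(q)$ be the letter stored in $q$. A run on a word beginning with $a$ starts in the state $q_a$ reached by $a$. The first reset has priority $0$. Each later reset has the least priority of its phase. All other transitions have priority $2d+2$.

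The automaton $\mathcal A$ accepts $L$. With infinitely many resets, $\mathcal A$ and $\mathcal D$ have the same least recurring priority. With finitely many, both accept, since a rejecting run of $\mathcal D$ would end the last phase.

For each reset transition of $\mathcal A$, fix the label $z$ of the odd loop in some phase that ends with this transition. Inserting this loop at the end of any such phase changes neither the state of $\mathcal D$ nor the least priority of the phase. Hence:

**(P)** Inserting powers of the respective words $z$ after the resets of a word in $L$ gives a word in $L$. If the run on $u$ ends with a reset whose word is $z$, then $uz^\omega\notin L$.

Let $R=(R_0,\dots,R_d)$ be binary relations on $Q$. The automaton $\mathcal A_R$ extends $\mathcal A$ with $\varepsilon$-transitions from $q$ to $q'$, for $\ell(q)=\ell(q')$ and $0\le j\le d$:

- one of priority $2j+1$ if $q\,R_j\,q'$;
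- one of priority $2j$ if not $q'\,R_j\,q$.

Suppose that $\ell(q)=\ell(q')$ and that the ranks $r\ne r'$ first differ at coordinate $j$. We write $(q,r)\leadsto(q',r')$ if either $r>r'$ and $q\,R_j\,q'$, or $r<r'$ and not $q'\,R_j\,q$. In that case $\mathcal A_R$ has an $\varepsilon$-transition from $q$ to $q'$ of a priority $m$ with $r\rhd_m r'$, where $m$ is odd exactly when $r>r'$.

A run of $\mathcal A_R$ is *proper* if it is accepting, has no two consecutive $\varepsilon$-transitions, and takes no odd $\varepsilon$-transition before it has taken a reset or an even $\varepsilon$-transition.

**Definition 2.** $R$ is a *completion* if:

- **(C1)** every nonempty set of pairs $(q,r)$, whose states are distinct and have the same letter, has a member $(q^*,r^*)$ such that $(q,r)\leadsto(q^*,r^*)$ for all members with $r\neq r^*$;
- **(C2)** every proper run of $\mathcal A_R$ reads a word in $L$.

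**Explanation of Definition 2:** A rank will identify the filling used in a phase. When several phases visit the same program state, (C1) chooses which one to follow. Condition (C2) says that the resulting changes of phase are harmless.

**Theorem 4.** *If $\psi$ has no obstruction, then a completion exists.*

We prove this in Section 5.4, after showing how a completion is used.

### 5.2 The phase game

Fix an instance of $\mathrm{Synth}(\psi)$ and a computable enumeration of its states. A *$\sigma$-step* is a move $(v,q)\to(v',q')$ such that $v\to_{\sigma(v)}v'$ and $\mathcal A$ moves from $q$ to $q'$ on $\ell(v')$. It has the priority of that transition.

An *origin* is a pair $(v,q)$ or the symbol $*$. A path from $*$ starts at any pair $(v,q_{\ell(v)})$ with $v$ initial.

A position of the game consists of an origin $o$ and a finite list $\eta$ of numbers, which gives the values of a filling on the first $|\eta|$ states. Play starts at $*$ with the empty list. In each round Eve appends a number to $\eta$. Then Adam does one of the following.

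- He passes. The round has priority $2d$.
- He names a finite path of steps from $o$ that uses only values listed in $\eta$, and whose last step, and no other, is a reset. The round has the priority of this reset. The end of the path becomes the origin, and the list is emptied.

Eve wins if the sequence of priorities is accepting. This is a parity game on a graph that is decidable uniformly in the instance.

### 5.3 Soundness and completeness

**Theorem 5 (soundness).** *Suppose that a completion exists. If Eve wins the phase game, then the instance is realizable.*

*Proof.* Fix a memoryless winning strategy. Let $O$ be the set of origins that occur in plays following it. For $o\in O$, let $\sigma_o$ be the filling that Eve lists from $o$ when Adam keeps passing. Let $Z_o$ be the set of pairs reachable from $o$ by zero or more $\sigma_o$-steps that are not resets.

Draw an edge of priority $m$ from $o$ to $o'$ if a $\sigma_o$-step that is a reset of priority $m$ leads from $Z_o$ to $o'$. Adam can follow this edge by passing for long enough and then naming the path. So $o'\in O$, and every infinite path of this graph is accepting. The ranking lemma gives ranks $\mu(o)$.

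The origin $*$ has no incoming edge, and its outgoing edges have priority $0$. So we may take $\mu(*)=(0,\dots,0)$. All edge priorities are below $2d$, so the last coordinate is unconstrained. We use it to number the countable set $O$, giving $0$ to $*$. Now $\mu$ is injective.

For a pair $(v,q)$ in some $Z_o$, let
$$\rho(v,q)=\min\{\mu(o):(v,q)\in Z_o\}.$$
The origin with this rank is the *owner* of $(v,q)$. If $o$ owns $(v,q)$ and $(v,q)\to(v',q')$ is a $\sigma_o$-step of priority $m$, then $\rho(v',q')$ is defined and
$$\rho(v,q)\rhd_m\rho(v',q').\tag{1}$$
Indeed, if the step is not a reset, then $(v',q')\in Z_o$ and so $\rho(v',q')\le\mu(o)$. If it is a reset, then $o'=(v',q')$ is in $O$, $\mu(o)\rhd_m\mu(o')$, and $\rho(v',q')\le\mu(o')$.

We now define one filling $\sigma$. For a state $v$, consider the pairs $(q,\rho(v,q))$ for which $\rho(v,q)$ is defined. All these $q$ have letter $\ell(v)$. If there are none, choose $\sigma(v)$ arbitrarily. Otherwise take $(q^*_v,r^*_v)$ from (C1), and put $\sigma(v)=\sigma_o(v)$, where $\mu(o)=r^*_v$.

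Let $v_0v_1\cdots$ be a path under $\sigma$ from an initial state. We build a run of $\mathcal A_R$ on its word, starting from the pair $(v_0,q_{\ell(v_0)})\in Z_*$. Suppose that the current pair is $(v_i,q)$. If $\rho(v_i,q)\neq r^*_{v_i}$, take the $\varepsilon$-transition to $q^*_{v_i}$ given by $\leadsto$. Either way, the current pair now has rank $r^*_{v_i}$, so its owner $o$ satisfies $\sigma_o(v_i)=\sigma(v_i)$. Reading $\ell(v_{i+1})$ is therefore a $\sigma_o$-step, and (1) applies.

Every transition of this run respects the ranks, so the run is accepting by the ranking lemma. Its rank starts at $(0,\dots,0)$ and can rise only at a reset or an even $\varepsilon$-transition. Its odd $\varepsilon$-transitions lower the rank, so none of them comes earlier. Hence the run is proper, and by (C2) its word is in $L$. ∎

**Theorem 6 (completeness).** *If the instance is realizable, then Eve wins the phase game.*

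*Proof.* Eve lists the same solution $\sigma$ from every origin. If Adam eventually only passes, she wins. Otherwise his paths concatenate to the run of $\mathcal A$ along a path under $\sigma$ from an initial state. This run is accepting, and its least recurring priority is that of the play. ∎

### 5.4 Proof of Theorem 4

Assume that $\psi$ has no obstruction. A lasso uses finitely many edges, so an increasing union of good graphs is good. We use this without further mention.

**Step 1: A graph with pumps.** We define a word graph $\mathcal U$. Its *main* vertices are the pairs $(q,r)\in Q\times\mathbb N^{d+1}$, with letter $\ell(q)$. Its edges are as follows.

- For all $a$ and $r$, there is an edge $(\iota,a,(q_a,r))$.
- For each non-reset transition from $q$ to $q'$ on $a$, and all $r\ge r'$, there is an edge $((q,r),a,(q',r'))$.
- For each reset from $q$ to $q'$ on $a$, with priority $m$ and word $z$, and all $r\rhd_m r'$, there is a new vertex $s$ with letter $a$, called a *pump*. It has edges $((q,r),az^k,s)$ for all $k\ge0$, and $(s,\varepsilon,(q',r'))$.

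The graph $\mathcal U$ is good, by the ranking lemma and (P). Every vertex is reachable from the root without inserting any $z$. To reach $(q,r)$, follow a run of $\mathcal A$ to $q$, using ranks whose first coordinate strictly decreases.

The absence of obstructions is used only in the following claim.

**Exchange claim.** *Let $K\supseteq\mathcal U$ be a good graph with no new edges into pumps. Let $(s,x,p)$ be an edge of $K$ from a pump, and let $\ell(p')=\ell(p)$. Then $K+(s,x,p')$ or $K+(p',\varepsilon,p)$ is good.*

Suppose that both have bad lassos. Let $\Gamma$ be a finite subgraph of $K$ that contains $(s,x,p)$, the edges of $K$ on these lassos, and a path to $s$ as above. Let $z$ be the word of the pump $s$. Then (O3) and (O4) hold, and (O2) holds by (P). For (O1), absorb each block of loops $(s,z,s)$ into the preceding edge into $s$. This gives a lasso of $K$ with the same label. So we have an obstruction, a contradiction.

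**Step 2: A preorder.** Go through the countably many possible edges from pumps to main vertices, and add each one that keeps the graph good. Call the result $\mathcal U^*$. It is good, and no further edge of this kind can be added. For a main vertex $p$, let
$$In(p)=\{(s,x): s\text{ is a pump and }(s,x,p)\text{ is an edge of }\mathcal U^*\}.$$
Maximality gives:

**(M)** If a good graph $K\supseteq\mathcal U^*$ has a path with label $x$ from a pump $s$ to a main vertex $p$, then $(s,x)\in In(p)$.

Indeed, every lasso of $\mathcal U^*+(s,x,p)$ expands to a lasso of $K$ with the same label.

For main vertices with the same letter, write $p\preceq p'$ if $In(p)\supseteq In(p')$. Write $p\prec p'$ if the inclusion is strict. A *slide* is an edge $(p',\varepsilon,p)$ with $p\preceq p'$, and it is *strict* if $p\prec p'$. Let $\mathcal V$ be $\mathcal U$ with all slides added. This graph need not be good.

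Write $p\overset{y}{\Rightarrow}t$ if $\mathcal V$ has a possibly empty finite path with label $y$ from the main vertex $p$ to the main vertex $t$. Then
$$p\overset{y}{\Rightarrow}t\ \text{ and }\ (s,x)\in In(p)\quad\text{imply}\quad(s,xy)\in In(t).\tag{2}$$
This follows by induction along the path, using (M) for the parts in $\mathcal U$ and the definition of $\preceq$ for slides.

**Step 3: The preorder is total on each letter.** Extend $\mathcal U^*$ by a twin $\hat p$ of each main vertex $p$, with the same letter. Add the edges $(s,x,\hat p)$ for $(s,x)\in In(p)$, and the edges $(\hat p,y,t)$ for $p\overset{y}{\Rightarrow}t$. The graph is still good, since by (2) each passage through a twin can be replaced by an edge of $\mathcal U^*$.

Next, go through the pairs $p,p'$ of main vertices with the same letter and $In(p)\not\subseteq In(p')$, and add the edge $(p',\varepsilon,\hat p)$. Each addition keeps the graph good. To see this, take $(s,x)\in In(p)\setminus In(p')$. The edge $(s,x,\hat p)$ is present, and adding $(s,x,p')$ creates a bad lasso already in $\mathcal U^*$. So the exchange claim applies, with $\hat p$ in the role of $p$.

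Call the resulting good graph $K$. For each of these pairs, $K$ has an $\varepsilon$-path from $p'$ through $\hat p$ to $p$. By (M), $In(p')\subseteq In(p)$. Thus any two main vertices with the same letter are comparable.

**Step 4: Guarded lassos.** A *checkpoint* is an edge of $\mathcal V$ that enters a pump or is a strict slide. A lasso of $\mathcal V$ is *guarded* if every non-strict slide comes after some checkpoint, and the cycle contains a checkpoint or contains no slide. We claim that every guarded lasso has its label in $L$.

The part before the first checkpoint lies in $\mathcal U$. Cut the rest just before each checkpoint. If the cycle has no checkpoint, end the last piece where the cycle starts; the cycle itself then lies in $\mathcal U$. Each piece has one of two forms.

- It enters a pump $s$, takes $(s,\varepsilon,p)$, and continues with $p\overset{y}{\Rightarrow}t$. By (2), the part after $s$ can be replaced by the edge $(s,y,t)$ of $\mathcal U^*$.
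- It takes a strict slide from $p'$ to $p$, and continues with $p\overset{y}{\Rightarrow}t$. It can be replaced by the edges $(p',\varepsilon,\hat p)$ and $(\hat p,y,t)$.

We obtain a lasso of $K$ with the same label, which proves the claim.

**Step 5: The relations $R_j$.** A pair $(r,r')$ of tuples in $\mathbb N^{d+1}$ has *type* $j$ if $r|j=r'|j$ and
$$r_0<\dots<r_{j-1}<r'_j<\dots<r'_d<r_j<\dots<r_d .$$
Pairs of type $j$ correspond to subsets of $\mathbb N$ of size $2d+2-j$. Color such a pair with the relation $\{(q,q'):(q',r')\preceq(q,r)\}$. Applying Ramsey's theorem for each $j\le d$ gives an infinite set $N\subseteq\mathbb N$ on which the color depends only on the type. Let $R_j$ be the color of type $j$.

Given a finite set of ranks, list their nonempty prefixes in dictionary order, with each prefix before its extensions. Number this list increasingly by elements of $N$. Let $\bar r$ be the tuple of the numbers of $r|1,\dots,r|(d+1)$.

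If $r>r'$ first differ at coordinate $j$, then $(\bar r,\bar r')$ has type $j$. So the map $r\mapsto\bar r$ preserves every $\rhd_m$. By Step 3, for $\ell(q)=\ell(q')$ and $r\neq r'$,
$$(q,r)\leadsto(q',r')\iff\begin{cases}(q',\bar r')\preceq(q,\bar r)&\text{if }r>r',\\[2pt] (q',\bar r')\prec(q,\bar r)&\text{if }r<r'.\end{cases}\tag{3}$$

**Step 6: Condition (C1).** Apply this map to the ranks of the given set. Among the members whose image is $\preceq$-least, choose one with the least rank. By (3), it is as required.

**Step 7: Condition (C2).** The proper runs whose word is outside $L$ form an $\omega$-regular set. So it is enough to consider an ultimately periodic proper run. View it as a finite graph made of a stem and a cycle, unrolled so that both end with a letter transition. By the ranking lemma, give its vertices ranks with positive integer coordinates, all below some $n$.

We adjust the ranks so that each $\varepsilon$-transition of priority $2j$ or $2j+1$ first changes exactly coordinate $j$. Let $r$ and $r'$ be the ranks of its source and target.

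- For priority $2j+1$, keep $r'$ if $r|j=r'|j$. Otherwise replace $r'$ by $(r|j,0,\dots,0)$.
- For priority $2j$, replace $r'$ by $(r|j,n,\dots,n)$.

Each replacement raises $r'$. The only other edge at the target is an outgoing letter transition, whose inequality is therefore preserved. No source of an $\varepsilon$-transition is changed. Now every $\varepsilon$-transition is an instance of $\leadsto$. The odd ones lower the rank and the even ones raise it.

Apply the map $r\mapsto\bar r$. Non-reset transitions become edges of $\mathcal U$, and resets become passages through pumps. By (3), odd $\varepsilon$-transitions become slides and even ones become strict slides. Together with the root edge, this is a lasso of $\mathcal V$ whose label is the word of the run.

This lasso is guarded. Each non-strict slide comes from an odd $\varepsilon$-transition, so by properness it comes after a checkpoint. If the cycle has no checkpoint, it comes from transitions of priority $2d+2$ and odd $\varepsilon$-transitions, and acceptance excludes the latter. By Step 4, the word is in $L$. ∎

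### 5.5 Proof of Theorem 1

Part 1 was proved in Section 3.

If a completion exists, Theorems 5 and 6 reduce $\mathrm{Synth}(\psi)$ to the phase game. For each player, having a winning strategy is a $\Sigma^1_2$ statement. By determinacy, $\mathrm{Synth}(\psi)$ is then $\Delta^1_2$. Together with Theorem 4, this proves part 2.

No $\Sigma^1_2$-hard set is $\Delta^1_2$. So a completion exists iff there is no obstruction. There are finitely many candidates $R$. Condition (C1) depends only on the relative order of at most $|Q|(d+1)$ coordinates, so it is a finite check. Condition (C2) is an inclusion of $\omega$-regular languages. This proves part 3. ∎

## 6 Case study 2: Safety or eventual safety

The universal conjunct of the bank specification in [3] has the form $A(Ga\vee FGb)$. It belongs to a larger family without obstructions. A formula is a *safety* formula if every word that violates it has a prefix all of whose extensions violate it.

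**Proposition 1.** *If $\theta$ and $\theta'$ are next-free safety formulas, then $\theta\vee FG\theta'$ has no obstruction.*

*Proof.* Suppose that it has one. By (O2), some $uz^n$ has no extension that satisfies $\theta$. Consider any path from $s$ in $\Gamma+(s,z,s)$ that has an infinite label and uses edges of $\Gamma$ infinitely often. Prefixing it with $uz^n$ and applying (O1) shows that it satisfies $FG\theta'$.

The bad lasso of (O4) uses the new edge, since $\Gamma$ is good. If it did so only finitely often, it would end with a path of $\Gamma$ from $p$. As $p$ is reachable from $s$, the lasso would then satisfy $FG\theta'$. So the new edge lies on the cycle, and $\Gamma$ has a path from $p$ to $p'$. Now $p'$ is reachable from $s$, and the same argument for (O3) gives a path from $p'$ to $s$.

Since $p\ne p'$, the vertex $s$ lies on a cycle of $\Gamma$. Let $y$ be its label. Then $zyz^2yz^3y\cdots$ satisfies $FG\theta'$. So every $z^k$ is a prefix of a word that satisfies the safety formula $G\theta'$. Hence $z^\omega$ satisfies $G\theta'$, which contradicts (O2). ∎

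This family contains formulas that are not safety formulas and for which memory helps. With $\mathsf W$ for weak until, let
$$\theta'=\big(a\to a\,\mathsf W\,(\neg a\,\mathsf W\,b)\big)\wedge\big(b\to b\,\mathsf W\,(\neg b\,\mathsf W\,a)\big).$$
Consider a hole that chooses between two loops labelled $\mathsf{ao}$ and $\mathsf{bo}$. Alternating between them satisfies both $FG\theta'$ and $GFa\wedge GFb$, while each memoryless choice violates both. Nevertheless, $\mathrm{Synth}(FG\theta')$ is $\Delta^1_2$ and $\mathrm{Synth}(GFa\wedge GFb)$ is $\Sigma^1_2$-complete.

## 7 Limits of relative completeness

**Theorem 7 (unrealizability).** *Let $\psi$ be an LTL formula without $X$. The following are equivalent.*

1. *There is a computable translation from instances of $\mathrm{Synth}(\psi)$ to finite sets of EHCs over linear integer arithmetic, such that the set is satisfiable iff the instance is unrealizable.*
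2. *$\psi$ has no obstruction.*

*Proof.* A translation makes unrealizability $\Sigma^1_2$, so $\mathrm{Synth}(\psi)$ is $\Delta^1_2$ and there is no obstruction. Conversely, without an obstruction, unrealizability is $\Sigma^1_2$. By Section 4 it reduces to $\mathrm{Synth}(Fa\wedge Fb)$, which reduces to EHC satisfiability by [3]. ∎

**Theorem 8 (complexity of solutions).** *Let $\psi$ be an LTL formula without $X$. Every realizable instance of $\mathrm{Synth}(\psi)$ has a $\Delta^1_2$ solution. Moreover:*

1. *If $\psi$ has an obstruction, then for every $\Delta^1_2$ set $Z$ there is a realizable instance all of whose solutions compute $Z$.*
2. *Otherwise, a single $\Delta^1_2$ set computes a solution of every realizable instance.*

*Proof.* The solutions of an instance form a $\Pi^1_1$ class, so the first statement follows from the basis theorem.

For item 1, both $Z$ and its complement are $\Sigma^1_2$, so the singleton $\{Z\}$ is a $\Sigma^1_2$ class. It is therefore the projection of a nonempty $\Pi^1_1$ class of binary sequences that code pairs $(Z,Y)$. This class is some $C_e$. By Theorems 2 and 3, $P_e$ is realizable and each of its solutions computes $Z$.

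For item 2, consider the sequences $(\sigma_n)_{n\in\mathbb N}$ such that, for every $n$, either the $n$-th instance is unrealizable or $\sigma_n$ solves it. They form a nonempty class, which is $\Sigma^1_2$ by Theorem 1. Apply the basis theorem. ∎

**Corollary 1.** *Let $\psi$ be next-free and have an obstruction. For every assertion language whose satisfaction relation over the integers is $\Delta^1_2$, some realizable instance has no solution definable in that language.*

*Proof.* Every definable filling is computable from the satisfaction relation. Apply Theorem 8 to the Turing jump of that relation, which is again $\Delta^1_2$. ∎

The corollary applies to first-order arithmetic with nested least and greatest fixpoints, since truth there is decided by a computable parity game (see also [13]).

## 8 Conclusion

For partial programs over linear integer arithmetic and specifications $A\psi$ with $\psi$ next-free, one decidable condition tells whether synthesis needs the full power of EHCs. Without an obstruction, a parity game suffices and unrealizability has EHC certificates. With an obstruction, the target of the translation in [3] cannot be made easier, no dual translation exists, and no $\Delta^1_2$ assertion language expresses a solution of every realizable instance.

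The lower bound carries over to CTL and $CTL^*$ synthesis as a whole. We have not classified individual formulas that use Next or nested path quantifiers, and we leave open the exact cost of deciding whether an obstruction exists.
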